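\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\va{{\bm a}}\def\vb{{\bm b}}\def\ve{{\bm e}}\def\vh{{\bm h}}\def\vk{{\bm k}}
\def\vq{{\bm q}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}\def\vx{{\bm x}}
\def\mW{{\bm W}}\def\sR{{\mathbb R}}\def\E{{\mathbb E}}
\def\gL{{\mathcal L}}\def\gH{{\mathcal H}}\def\gE{{\mathcal E}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{Counting the Gradient Steps Behind In-context Learning\\ Through a Fixed Dual Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

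\begin{abstract}
In-context learning (ICL) is often explained as implicit gradient descent. For one softmax attention layer, Ren and Liu proved that the output equals the prediction of a dual model after one gradient step. However, their loss contains the softmax normalizer of the test query, so the dual model must see its test input before it is trained. In this paper, we remove this dependence and determine the cost of doing so. We consider dual models whose features, initialization, learning rates and quadratic per-token loss are fixed before any token is seen. First, we show that $N$ steps on a convex loss of this kind reproduce attention over $N$ tokens exactly, at all queries simultaneously, and that fewer steps cannot. Next, for scores in $[-\beta,\beta]$ and unrestricted context length, we prove that the optimal error after $t$ steps is exactly $\tanh(\beta/2)^t$. Finally, we find the error exponent for every $t$, $N$ and $\beta$, including its leading constant. In particular, with no bound on the scores, $(1+o(1))\sqrt{2N\log(1/\varepsilon)}$ steps are necessary and sufficient for error $\varepsilon$ when $1\ll\log(1/\varepsilon)\ll N$.
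\end{abstract}

\section{Introduction}

Language models built from Transformers \citep{vaswani} can pick up a task from examples placed in their prompt \citep{brown}. Since no weight changes during this in-context learning (ICL), any learning must take place inside the forward pass, and it is natural to ask which algorithm is being run there.

Several answers have been proposed. \citet{xie} describe ICL as inference of a latent concept. \citet{garg} compare trained Transformers with standard estimators on simple function classes. \citet{han} relate their predictions to kernel regression.

Another answer is gradient descent. For linear attention this view is supported by an exact duality \citep{irie,dai} and by explicit weight constructions \citep{oswald}. \citet{ren} extend the duality to softmax attention with arbitrary weights: the output of the layer is the prediction of a model $f(\vq)=\mW\phi(\vq)$ after one gradient step. However, their loss is divided by the softmax normalizer, which depends on the test query and on all keys jointly. The same quantity appears in later accounts, as a context-adaptive learning rate \citep{dragutinovic} or as a density that rescales the descent direction \citep{tandon}. In each case the normalization is supplied to the optimizer from outside. This leads to our question: \textit{Is softmax attention equivalent to gradient descent on an ordinary empirical risk, chosen before the context and the query are seen, and how many steps does that take?}

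We answer this question for dual models that are linear in their weights and have a loss of degree at most two. First, we prove an exact equivalence in which a single trained model serves every query, with the least possible number of steps. Then we determine how well every smaller number of steps can do. The answer is exact when the context length is unrestricted, and has a sharp exponent when the length is given. Our lower bounds also cover momentum, preconditioning and losses that see the query, while the upper bounds use plain gradient descent on a convex loss.

\section{Preliminaries}

\subsection{In-context Learning with Softmax Attention}

Let $\vx_1,\dots,\vx_N$ be the tokens to which a query token $\vx'$ attends. They include the demonstrations and any earlier query tokens. Write $\vk_i=\mW_K\vx_i$, $\vv_i=\mW_V\vx_i$ and $\vq=\mW_Q\vx'/\sqrt d$, all in $\sR^d$. We call $(\vk_i,\vv_i)_{i=1}^N$ the context and $z_i=\vq^T\vk_i$ the scores. The layer outputs
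\begin{equation}\label{eq:att}
\vh(\vq)=\sum_{i=1}^N\pi_i\vv_i,\qquad \pi_i=\frac{e^{z_i}}{\sum_{j=1}^Ne^{z_j}} .
\end{equation}
No structure is imposed on the tokens or the three projections, and $d\ge1$ is arbitrary. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{The One-Step Dual Model and Its Normalizer}\label{sec:old}

Let $\phi$ be a feature map with $\phi(\vq)^T\phi(\vk)=e^{\vq^T\vk}$. Theorem 3.1 of \citet{ren} states that $\vh(\vq)$ is the prediction of $f(\vq)=\mW\phi(\vq)$ after one step with learning rate $\eta$ on
\begin{equation}\label{eq:old}
\gL(\mW)=-\frac1{\eta D}\sum_{i\text{ a demonstration}}\vv_i^T\mW\phi(\vk_i).
\end{equation}
The proof takes $D=\sum_{j=1}^Ne^{\vq^T\vk_j}$. It starts from $\mW_0=D^{-1}\sum_j\vv_j\phi(\vk_j)^T$, where $j$ ranges over the earlier query tokens. Thus $D$ is constant in $\mW$, but it changes with the query and it couples all the tokens. At a different query $\vq'$, the trained model returns $\vh(\vq')$ multiplied by the ratio of the two normalizers.

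\section{Connecting ICL with Gradient Descent on a Fixed Loss}

This section takes up two questions: (i) \textit{Can one model, trained without access to $D$ or to the query, reproduce the attention layer everywhere?} (ii) \textit{What is the smallest error that a given number of gradient steps can achieve?}

\subsection{Fixed Dual Models}

\begin{definition}\label{def:dual}
A \emph{fixed $t$-step dual} consists of a real Hilbert space $\gH$, a feature map $\phi:\sR^d\to\gH$, an initialization $\mW_0\in\gH^d$, learning rates $\eta_1,\dots,\eta_t$, and a loss $\ell(\mW;\vk,\vv)$ that is a continuous polynomial of degree at most two in $\mW$. None of these depends on the context or the query. Given a context, the dual is trained and tested by
\[
\gL(\mW)=\frac1N\sum_{i=1}^N\ell(\mW;\vk_i,\vv_i),\qquad
\mW_r=\mW_{r-1}-\eta_r\nabla\gL(\mW_{r-1}),\qquad f_t(\vq)=\mW_t\phi(\vq).
\]
\end{definition}

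Here $\mW\phi$ is the vector of inner products of the $d$ rows of $\mW$ with $\phi$. Once $D$ and $\mW_0$ are frozen, the definition includes the loss (\ref{eq:old}) and the regularized, augmented and ridge variants of \citet{ren}.

For $0<\beta\le\infty$, define the optimal error
\[
\gE_t(N,\beta)=\inf_{\text{fixed $t$-step duals}}\ \sup\Big\{\|f_t(\vq)-\vh(\vq)\| :\ \|\vv_i\|\le1,\ |\vq^T\vk_i|\le\beta\text{ for } i=1,\dots,N\Big\}.
\]
The dual may be chosen according to $t$, $N$ and $\beta$. The zero model gives $\gE_t\le1$.

\subsection{The Gradient Descent Process and Its Optimal Error}

With the convention $\coth\infty=1$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{l=1}^t\arcosh\frac{\coth\beta}{\sqrt{1-l^2/N^2}}\qquad(1\le t<N).
\end{equation}

\begin{theorem}\label{thm:main}
The following hold in every dimension $d$.
\begin{itemize}
\item[(a)] For each $N$ there is a fixed $N$-step dual with $f_N(\vq)=\vh(\vq)$ for every context of $N$ tokens and every $\vq\in\sR^d$. In contrast, $\gE_t(N,\beta)>0$ whenever $t<N$ and $\beta>0$.
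\item[(b)] For every $t\ge1$ and $0<\beta<\infty$,
\[
\sup_N\gE_t(N,\beta)=\lim_{N\to\infty}\gE_t(N,\beta)=\tanh(\beta/2)^t ,
\]
and one dual has error at most this value for all $N$ simultaneously.
\item[(c)] There is an absolute constant $C$ such that, for all $1\le t<N$ and $0<\beta\le\infty$,
\[
(2+\Lambda)^{-C}e^{-\Lambda}\ \le\ \gE_t(N,\beta)\ \le\ (2+\Lambda)^{C}e^{-\Lambda}.
\]
\end{itemize}
All upper bounds are achieved with a convex loss, zero initialization and a constant learning rate.
\end{theorem}

The proof is given in Appendices~\ref{app:real}--\ref{app:joint}. We now discuss the statement from several angles.

\textbf{Training Set and Test Input:} As in the one-step theorem, the training pairs are $(\mW_K\vx_i,\mW_V\vx_i)$ and the test input is the projected query. The weights have $t$ blocks, $\mW=(\mW^{(1)},\dots,\mW^{(t)})$, and the loss is
\begin{equation}\label{eq:loss}
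\ell(\mW;\vk,\vv)=-\vv^T\mW^{(1)}\psi(\vk)-\sum_{m=1}^{t-1}\big\langle\mW^{(m+1)},\mW^{(m)}\otimes\psi(\vk)\big\rangle+\|\psi(\vk)\|\,\|\mW\|^2 ,
\end{equation}
with an explicit map $\psi$ given in Appendix~\ref{app:real}. The first term has the form of Eq~(\ref{eq:old}) without $D$. The second aligns consecutive blocks, and the third makes the loss convex. Only the test features $\phi$ change with $N$ and $\beta$.

\textbf{Comparison with the One-Step Equivalence:} Part (a) keeps the exact equality and the arbitrary attention weights of \citet{ren}, and removes the normalizer and the query from training. It uses different features and more steps, and the extra steps are unavoidable. For instance, the best one-step error in part (b) is $\tanh(\beta/2)$, which exceeds $0.9$ already at $\beta=3$. This one-step lower bound holds for every differentiable per-token loss.

\textbf{Scope of the Lower Bounds:} The lower bounds allow each iterate to be any sum, over tokens $i$, of affine functions of the earlier iterates whose coefficients depend on $(i,\vk_i,\vv_i,\vq)$ and on the step. This covers momentum, data-independent preconditioners and prescribed mini-batches, at any width. Some restriction is needed for the question to have content. If the readout may divide one output by another, a single step can store the numerator and denominator of Eq~(\ref{eq:att}), as in kernelized attention \citep{katharopoulos}. The normalization is then again done outside the optimizer.

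\textbf{Training to Convergence:} Like the one-step theorem, Theorem~\ref{thm:main} reads the model at a prescribed step, which need not minimize the loss. There is also a single loss, for all context lengths, whose fully trained model is the attention layer. It comes from the familiar least-squares description of a kernel-weighted average.

\begin{proposition}\label{prop:conv}
Take $\phi=\psi$, $\mW_0=0$, learning rate $e^{-B^2/4}$ and
\[
\ell(\mW;\vk,\vv)=\frac12\int_{\sR^d}e^{\vu^T\vk}\,\|\mW\psi(\vu)-\vv\|^2e^{-3\|\vu\|^2}d\vu .
\]
For every context with $\max_i\|\vk_i\|\le B$, we have $f_t\to\vh$ uniformly on bounded sets as $t\to\infty$.
\end{proposition}

\textbf{Extension to Full Transformers:} Part (a) holds for all keys, values and queries, so it is unaffected by how they are produced or by what is applied to the output. In a Transformer with several heads, residual connections, layer normalization and FFNs, replace each head at each position by its dual, trained on the tokens visible there. By induction over the layers, all hidden states are unchanged.

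\subsection{The Number of Steps for a Given Accuracy}

Let $t_\varepsilon(N,\beta)$ be the least $t\ge1$ with $\gE_t(N,\beta)\le\varepsilon$.

\begin{corollary}\label{cor:steps}
There is an absolute $\varepsilon_0>0$ such that, for all $N$, $\beta$ and $0<\varepsilon\le\varepsilon_0$,
\[
t_\varepsilon(N,\beta)=\Theta\left(\min\left\{N,\ \sqrt{N\log(1/\varepsilon)},\ \left\lceil\frac{\log(1/\varepsilon)}{\log\coth(\beta/2)}\right\rceil\right\}\right)
\]
with absolute constants, the last term being omitted when $\beta=\infty$. If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N)$, then $t_\varepsilon(N,\infty)=(1+o(1))\sqrt{2N\log(1/\varepsilon)}$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. At fixed small error and $\beta\ge1$, one attention layer is therefore worth $\Theta(\min\{e^\beta,\sqrt N\})$ gradient steps. Sharper attention costs exponentially more steps until $\beta$ is about $\frac12\log N$, after which the order of the cost stops growing.

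\section{Attention Rules Behind the Optimal Dual Models}

Appendix~\ref{app:real} shows that $t$ steps on Eq~(\ref{eq:loss}) implement any sufficiently smooth attention rule that is a sum of terms involving at most $t$ tokens each. Three such rules give our approximation bounds.

\textbf{A Rule from Momentum:} For a given query, $\vh$ minimizes $\sum_ie^{z_i}\|\vw-\vv_i\|^2$. We run the heavy-ball recursion on this problem, with a first step that mixes softmax-weighted and uniformly weighted values. The error then equioscillates, which gives the exact value in part (b).

\textbf{A Rule from Small Sub-contexts:} The weight $\pi_i$ is the probability that token $i$ wins a race of exponential clocks. Approximating the event of winning by a polynomial in the rank of $i$ gives a signed combination of attention outputs on subsets of at most $t$ tokens. This rule needs no bound on the scores.

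\textbf{A Rule from Rounding the Scores:} The exponent (\ref{eq:Lambda}) uses the score bound and the finite length together. To exploit both, we write the reciprocal of the normalizer as a Laplace integral and, inside the integral, round each score randomly to $\pm\beta$. Interpolation then has to be accurate only at integer counts. Jensen's inequality shows that the rounding does not increase the resulting error bound.

\section{Related Work}

The closest work is that of \citet{ren}, recalled in Section~\ref{sec:old}, which builds on \citet{irie} and \citet{dai}. \citet{cheng} construct Transformers that perform functional gradient descent. \citet{dragutinovic}, \citet{zhang} and \citet{tandon} identify softmax layers with normalized forms of descent. \citet{dherin} express the effect of a context as a query-dependent update of the MLP weights. \citet{chen} obtain an exact query-independent conversion for linearized attention, keeping the division in the architecture. \citet{wang} describe softmax attention as locally constant regression, which is the idea behind Proposition~\ref{prop:conv}. In comparison, we require the optimizer itself to produce the normalization, and we bound what every dual of the given form can achieve. We know of no earlier determination of this step count.

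Our methods have several sources. Treating iterates as polynomials in the problem data is a standard route to optimization lower bounds \citep{arjevani}, and the chain in Eq~(\ref{eq:loss}) is modeled on the tridiagonal quadratic of \citet{nesterov}. Part (b) uses the method of \citet{polyak} and Chebyshev's best approximation of a simple pole \citep{achieser}. Symmetrization is due to \citet{minsky}. As $\beta\to\infty$, our hard instance becomes the OR function, whose approximate degree has order $\sqrt{N\log(1/\varepsilon)}$ \citep{nisan,buhrman}. The sub-context rule is a form of approximate inclusion--exclusion \citep{linial,kahn}. In particular, \citet{chierichetti} prove that subsets of size $\Theta(\sqrt N)$ are necessary and sufficient to predict the choices of a general random utility model to constant error, and softmax is such a model. The square-root order at $\beta=\infty$ should be credited to these works. Beyond the connection to dual models, our additions are the exact error for arbitrary scores and vector values in part (b), and the sharp exponent jointly in $t$, $N$ and $\beta$ in part (c).

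Finally, the growth of polynomials bounded on a grid is a classical subject \citep{coppersmith,rakhmanov}, with known applications to iterative solvers \citep{beckermann}. We claim no novelty for the estimates in Appendix~\ref{app:grid}, and prove them in the uniform form that we need.

\section{Conclusion and Impact Statements}

We have shown that a softmax attention layer is exactly gradient descent on a fixed convex empirical risk, and have determined how the best error depends on the number of steps. Some limitations remain: (1) our duals use infinite-dimensional features, as the exact softmax kernel does, and we do not bound their width or numerical conditioning; (2) for more than one step, the lower bounds concern quadratic losses and learning rates fixed in advance; (3) the errors are worst-case and concern one head, so typical prompts may need fewer steps. The results are mathematical, and we see no direct societal risk arising from them.

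\appendix

\section{Construction of the Dual Models}\label{app:real}

\subsection{The Features}

For $\vx\in\sR^n$, define $\psi(\vx)\in L^2(\sR^n)$ by
\[
\psi(\vx)(\vu)=e^{\|\vx\|^2}\prod_{l=1}^ne^{-(u_l-x_l)}\,\mathbf 1[u_l\ge x_l].
\]
This map is continuous and $\|\psi(\vx)\|^2=2^{-n}e^{2\|\vx\|^2}$. Also, $\psi(\vk_1)\otimes\dots\otimes\psi(\vk_t)$ equals $\psi$ of the concatenation $(\vk_1,\dots,\vk_t)$.

Call $g:\sR^n\to\sR$ \emph{tame} if it is smooth and each partial derivative, including $g$ itself, grows at most exponentially in $\|\vx\|$. Tame functions are closed under linear combinations and linear substitutions. If $g$ is tame, then $F=e^{-\|\cdot\|^2}g$ is a Schwartz function, so $g^\sharp=\prod_l(1-\partial_l)F$ lies in $L^2$. Applying the identity $\int_x^\infty e^{-(u-x)}(F-F')(u)\,du=F(x)$ in each coordinate gives
\begin{equation}\label{eq:rep}
g(\vx)=\langle g^\sharp,\psi(\vx)\rangle\qquad\text{for all }\vx .
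\end{equation}

\subsection{From Attention Rules to Gradient Steps}

A \emph{rule of order $t$} is a family of weights
\begin{equation}\label{eq:rule}
\hat\pi_i=N^{-t}\sum_{i_2,\dots,i_t=1}^Ng(z_i,z_{i_2},\dots,z_{i_t}),\qquad g\text{ tame}.
\end{equation}

\begin{lemma}\label{lem:real}
For every rule of order $t$ and every $\eta>0$, there is a fixed $t$-step dual with the convex loss (\ref{eq:loss}), zero initialization and learning rate $\eta$, such that $f_t(\vq)=\sum_i\hat\pi_i\vv_i$ for all contexts and queries. It depends on $N$ only through $g$.
\end{lemma}

\begin{proof}
Let $\gH=\bigoplus_{m=1}^tL^2(\sR^{dm})$, so that $\mW^{(m)}\in\sR^d\otimes L^2(\sR^{dm})$. The middle sum in Eq~(\ref{eq:loss}) has absolute value at most $\|\psi(\vk)\|\sum_m\|\mW^{(m+1)}\|\|\mW^{(m)}\|\le\|\psi(\vk)\|\|\mW\|^2$. Hence the quadratic part of $\ell$ is bounded and nonnegative, and $\ell$ is convex.

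Put $\bar\psi=\frac1N\sum_i\psi(\vk_i)$. For $m\ge2$, the gradient of $\gL$ in block $m$ is $-\mW^{(m-1)}\otimes\bar\psi$ plus a linear function of blocks $m$ and $m+1$. By induction on $r\le t$, the blocks of $\mW_r$ after the $r$-th vanish, and
\[
\mW_r^{(r)}=\eta^r\Big(\frac1N\sum_i\vv_i\otimes\psi(\vk_i)\Big)\otimes\bar\psi^{\otimes(r-1)} .
\]
For each $\vq$, the function $g_\vq(\vk_1,\dots,\vk_t)=g(\vq^T\vk_1,\dots,\vq^T\vk_t)$ is tame. Set $\phi(\vq)=(0,\dots,0,\eta^{-t}g_\vq^\sharp)$. By Eq~(\ref{eq:rep}), $\mW_t\phi(\vq)=N^{-t}\sum_{i_1,\dots,i_t}\vv_{i_1}g(z_{i_1},\dots,z_{i_t})$, as required.
\end{proof}

For fixed $N$, weights of the form
\begin{equation}\label{eq:subsets}
\hat\pi_i=\sum_{r=0}^{t-1}\ \sum_{A\subseteq[N]\setminus\{i\},\,|A|=r}g_r(z_i,z_A),
\end{equation}
with $g_r$ tame and symmetric in its last $r$ arguments, are also a rule of order $t$. To see this, put $i_1=i$ and write the inner sum as a sum over all $i_2,\dots,i_{r+1}$ with the factor $\frac1{r!}\prod_{a<b}(1-\mathbf 1[i_a=i_b])$. Expanding the product gives unrestricted sums in which some arguments of $g_r$ are identified. Each can be padded with dummy indices, dividing by $N$ for each index added.

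\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The function $e^{z_1}/\sum_{j=1}^Ne^{z_j}$ is tame, since its derivatives are polynomials in the softmax weights. So $\pi_i$ has the form (\ref{eq:subsets}) with $t=N$, and Lemma~\ref{lem:real} applies. The second assertion follows from the lower bound in part (c), proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
The coordinates of $\vh$ are tame, so $\vh=\mW_*\psi$ for some $\mW_*$. Let $Z(\vu)=\frac1N\sum_ie^{\vu^T\vk_i}$. Completing the square gives
\[
\gL(\mW)=\frac12\int Z(\vu)\,\|(\mW-\mW_*)\psi(\vu)\|^2e^{-3\|\vu\|^2}d\vu+\text{const}.
\]
The Hessian on each row is the positive operator $A=\int Z(\vu)\,\psi(\vu)\otimes\psi(\vu)\,e^{-3\|\vu\|^2}d\vu$. Its norm is at most $2^{-d}\int Z(\vu)e^{-\|\vu\|^2}d\vu\le(\sqrt\pi/2)^de^{B^2/4}\le1/\eta$, where $\eta$ is the learning rate. By the spectral theorem, $(I-\eta A)^t$ converges strongly to the projection onto $\ker A$. Thus each row of $\mW_t-\mW_*$ converges in norm to an element of $\ker A$. Such an element is orthogonal to $\psi(\vu)$ for almost every $\vu$, and by continuity for every $\vu$. The claim follows because $\psi$ is bounded on bounded sets.
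\end{proof}

\section{Details of Theorem~\ref{thm:main}(b)}\label{app:exact}

\subsection{Reduction to Two Kinds of Tokens}

For $\beta<\infty$ and $0\le j\le N$, define
\[
H(j)=\frac{je^\beta-(N-j)e^{-\beta}}{je^\beta+(N-j)e^{-\beta}} .
\]

\begin{lemma}\label{lem:sym}
If a fixed $t$-step dual has error at most $\varepsilon$ for $(N,\beta)$, then some real polynomial $P$ of degree at most $t$ satisfies $|P(j)-H(j)|\le\varepsilon$ for $j=0,\dots,N$.
\end{lemma}

\begin{proof}
Take $\vq=\ve_1$. For $\xi\in\{0,1\}^N$, take $\vv_i=(2\xi_i-1)\ve_1$ and $\vk_i=\beta\vv_i$. Then $\vh(\vq)=H(\sum_i\xi_i)\ve_1$. The gradient of the $i$-th loss is affine in $\mW$. Its coefficients depend on one bit, so they are affine in $\xi_i$. By induction, $\mW_r$ is a polynomial of degree at most $r$ in $\xi$. Hence $\ve_1^Tf_t(\vq)$ is a polynomial of degree at most $t$, which we may take to be multilinear. Average it over all $\xi$ with $\sum_i\xi_i=j$. A monomial of degree $r$ averages to $\binom jr/\binom Nr$, which gives $P$.
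\end{proof}

The same induction applies to the more general updates described after Theorem~\ref{thm:main}. When $t=1$, the gradient is evaluated only at $\mW_0$, so any differentiable loss is allowed. All our lower bounds use the dual only through this lemma.

\subsection{The Upper Bound}

Let $\rho=\tanh(\beta/2)$, so $e^\beta=(1+\rho)/(1-\rho)$. For $|z_i|\le\beta$, define $a_i$ and $\theta_i\in[0,1]$ by
\[
a_i=(1-\rho^2)e^{z_i}=(1+\rho)^2\theta_i+(1-\rho)^2(1-\theta_i).
\]
Put $Z=\frac1N\sum_ia_i$ and $\bm S=\frac1N\sum_ia_i\vv_i$, so that $\vh=\bm S/Z$. Define $\vw_0=0$ and
\[
\vw_1=\frac1N\sum_i(1-\rho+2\rho\theta_i)\vv_i,\qquad
\vw_{r+1}=\vw_r-(Z\vw_r-\bm S)+\rho^2(\vw_r-\vw_{r-1}).
\]
The vector $\vw_t$ is a combination of $\vw_1$ and $\bm S$ whose coefficients are polynomials of degree at most $t-1$ in $Z$. It is therefore given by a rule (\ref{eq:rule}) in which $g$ is a polynomial in the exponentials of its arguments, independent of $N$. By Lemma~\ref{lem:real}, it suffices to show $\|\vh-\vw_t\|\le\rho^t$.

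Write $x=\frac1N\sum_i\theta_i=(1+\cos\alpha)/2$ with $\alpha\in[0,\pi]$. Then $Z=1+\rho^2+2\rho\cos\alpha$. Define $\omega=\omega(\alpha)\in[0,\pi]$ by
\begin{equation}\label{eq:omega}
e^{\mathrm i\omega}=\frac{e^{\mathrm i\alpha}+\rho}{1+\rho e^{\mathrm i\alpha}},\qquad\text{so that}\qquad \cos\omega=\frac{(1+\rho^2)\cos\alpha+2\rho}{Z}.
\end{equation}
Choose $\vv_\pm$ in the unit ball with $\frac1N\sum_i\theta_i\vv_i=x\vv_+$ and $\frac1N\sum_i(1-\theta_i)\vv_i=(1-x)\vv_-$. Put $\va=(\vv_++\vv_-)/2$ and $\vb=(\vv_+-\vv_-)/2$. Substitution gives
\[
\vh=\va+\vb\cos\omega,\qquad \vw_1=\va(1+\rho\cos\alpha)+\vb(\cos\alpha+\rho).
\]
We claim that
\begin{equation}\label{eq:err}
\vh-\vw_r=(-\rho)^r\big[\va\cos r\alpha+\vb\cos(r\alpha+\omega)\big].
\end{equation}
This is clear for $r=0$. For $r=1$, use $\cos\omega+\rho\cos(\alpha+\omega)=\cos\alpha+\rho$, obtained by clearing the denominator in the definition of $\omega$ and taking real parts. Both sides of Eq~(\ref{eq:err}) satisfy $y_{r+1}=-2\rho\cos\alpha\,y_r-\rho^2y_{r-1}$, so the claim holds for all $r$. Finally, for real $p,p'$,
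\[
\|p\va+p'\vb\|\le\tfrac12|p+p'|+\tfrac12|p-p'|=\max\{|p|,|p'|\}.
\]
Hence $\|\vh-\vw_t\|\le\rho^t$.

\subsection{The Lower Bound}

On the contexts of Lemma~\ref{lem:sym} we have $x=j/N$, and we may take $\va=0$ and $\vb=\ve_1$. There $\ve_1^T\vw_t=P_*(j)$ for a polynomial $P_*$ of degree at most $t$, and Eq~(\ref{eq:err}) gives
\[
H(j)-P_*(j)=(-\rho)^t\cos(t\alpha+\omega).
\]
The right side is a continuous function of $x\in[0,1]$ that does not depend on $N$. Since $t\alpha+\omega$ runs continuously from $0$ to $(t+1)\pi$, this function takes the values $\pm\rho^t$ alternately at $t+2$ points.

Fix $\varepsilon<\rho^t$. For all large $N$, there are therefore $t+2$ integers in $[0,N]$ at which $H-P_*$ alternates in sign and exceeds $\varepsilon$ in absolute value. If $P$ were as in Lemma~\ref{lem:sym}, then $P-P_*$ would change sign $t+1$ times, which is impossible. Thus $\liminf_N\gE_t(N,\beta)\ge\rho^t$, and part (b) is proved. \qed

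\section{Polynomials on an Equally Spaced Grid}\label{app:grid}

\subsection{The Exponent}

Fix an integer $M\ge2$ and a real $y\ge M$. For $0\le l,n<M$, put
\[
\gamma_l=\arcosh\frac y{\sqrt{M^2-l^2}},\qquad \Lambda_n=\Lambda_n(y,M)=\sum_{l=1}^n\gamma_l .
\]
The exponent in Eq~(\ref{eq:Lambda}) is $\Lambda_t(N\coth\beta,N)$. We use three elementary facts: $\arcosh(ab)\le\arcosh a+\arcosh b$ for $a,b\ge1$; $\arcosh(1+u)\le\sqrt{2u}$; and $\artanh u\le2u$ for $0\le u\le1/2$.

The sequence $\gamma_l$ is increasing, and $\cosh\gamma_l=\cosh\gamma_0\cdot\cosh\artanh(l/M)$. Hence, for $1\le t<M$,
\begin{equation}\label{eq:basic}
\max\{\gamma_0,l/M\}\le\gamma_l\le\gamma_0+\artanh(l/M),\qquad t\gamma_0\le\Lambda_t,\qquad t^2\le2M\Lambda_t .
\end{equation}
If $t\le M/2$, then $t\artanh(t/M)\le4\Lambda_t$. Otherwise $M\le8\Lambda_t$ and $t\artanh(t/M)\le\frac M2\log(2M)\le M^2$. In both cases,
\begin{equation}\label{eq:last}
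t\gamma_t\le C(1+\Lambda_t)^2 .
\end{equation}
Next, $\partial\gamma_l/\partial y=(y^2-M^2+l^2)^{-1/2}$ is at most both $1/l$ and $(2M(y-M))^{-1/2}$. Integrating, and splitting the sum at $l=\sqrt M$, gives for $0\le u\le1$
\begin{equation}\label{eq:shift}
0\le\Lambda_t(y+u,M)-\Lambda_t(y,M)\le\sum_{l=1}^t\min\Big\{\frac1l,\sqrt{\frac2M}\Big\}\le3+\frac12\log\big(1+2\Lambda_t(y,M)\big).
\end{equation}

\subsection{Discrete Chebyshev Polynomials}

Let $Y_M=\{1-M,3-M,\dots,M-1\}$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to counting measure on $Y_M$. We use the following classical facts \citep[Section~10.23]{erdelyi}. The polynomials defined by $G_0=1$, $G_1(u)=u$ and
\begin{equation}\label{eq:rec}
(n+1)G_{n+1}(u)=(2n+1)uG_n(u)-n(M^2-n^2)G_{n-1}(u)
\end{equation}
are orthogonal on $Y_M$ for $0\le n<M$, with $\|G_n\|_2^2=\frac M{2n+1}\prod_{l=1}^n(M^2-l^2)$. Put
\[
\Gamma_n=\frac{G_n(y)}{\prod_{l=1}^n\sqrt{M^2-l^2}},\qquad
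K_n=\sum_{m=0}^n\frac{2m+1}M\Gamma_m^2,\qquad
R_n=\frac1{K_n}\sum_{m=0}^n\frac{G_m(y)}{\|G_m\|_2^2}G_m .
\]
Orthogonality and Cauchy--Schwarz give, for every polynomial $Q$ of degree at most $n$,
\begin{equation}\label{eq:kernel}
R_n(y)=1,\qquad\|R_n\|_2^2=\frac1{K_n},\qquad\sum_{u\in Y_M}R_n(u)Q(u)=\frac{Q(y)}{K_n},\qquad Q(y)^2\le K_n\|Q\|_2^2 .
\end{equation}
Taking $Q$ divisible by $y-u$ shows that $R_n$ is orthogonal to all polynomials of degree less than $n$ for the positive weights $y-u$ on $Y_M$. Being a nonzero orthogonal polynomial, it has degree $n$ and has $n$ simple zeros in $[1-M,M-1]$.

\begin{lemma}\label{lem:growth}
For $0\le n<M$, we have $e^{-5}(1+\Lambda_n)^{-3}e^{\Lambda_n}\le\Gamma_n\le e^{\Lambda_n}$.
\end{lemma}

\begin{proof}
Assume $n\ge1$. For $1\le l\le M$, let $B_l=\sqrt{y^2-M^2+l^2}\le y$, and write $G_l(y)/G_{l-1}(y)=y+b_l$. Then $b_1=0$, and Eq~(\ref{eq:rec}) becomes
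\[
\Big(1+\frac1l\Big)b_{l+1}=\frac{yb_l+B_l^2}{y+b_l}=b_l+\frac{B_l^2-b_l^2}{y+b_l}.
\]
If $0\le b_l\le B_l$, the middle expression lies in $[0,B_l]$, because $(B_l-b_l)(y-B_l)\ge0$. By induction, the ratios are well defined and $u_l=b_l/B_l\in[0,1]$. Since $e^{\gamma_l}=(y+B_l)/\sqrt{M^2-l^2}$,
\[
\Lambda_n-\log\Gamma_n=\sum_{l=1}^n\Delta_l,\qquad \Delta_l=\log\frac{y+B_l}{y+b_l}\in[0,\gamma_l].
\]
This proves the upper bound. The recurrence and $B_{l+1}/B_l\le1+1/l$ give
\[
\Delta_l\le\frac{B_l-b_l}{y+b_l}\le\frac{(1+1/l)b_{l+1}-b_l}{B_l}\le\Big(1+\frac1l\Big)^2u_{l+1}-u_l\le u_{l+1}-u_l+\frac3l .
\]
Let $l_0=\lceil n/(1+\Lambda_n)\rceil$. The terms with $l\ge l_0$ sum to at most $4+3\log(1+\Lambda_n)$. As $\gamma_l$ increases, the terms with $l<l_0$ sum to at most $(l_0-1)\Lambda_n/n\le1$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $1\le t<M$.
\begin{itemize}
\item[(i)] Every polynomial $Q$ of degree at most $t$ satisfies $|Q(y)|\le(2+\Lambda_t)^Ce^{\Lambda_t}\|Q\|_\infty$.
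\item[(ii)] If $t^2\ge M$, then $\|R_t\|_\infty\le(2+\Lambda_t)^Ce^{-\Lambda_t}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:growth} gives $c(n+1)^2\le MK_n\le(n+1)^2e^{2\Lambda_n}$. If $t+L<M$, applying Eq~(\ref{eq:kernel}) to $QR_L$ yields
\[
|Q(y)|\le\sqrt{K_{t+L}/K_L}\,\|Q\|_\infty\le C\,\frac{t+L+1}{L+1}\,e^{\Lambda_{t+L}}\|Q\|_\infty .
\]
If $t>M/4$, take $L=0$ and use $t+1\le M\le32\Lambda_t$. Otherwise take $L=\lfloor t/(1+\Lambda_t)\rfloor$. The fraction is then at most $2+\Lambda_t$. Also $t+L\le2t\le M/2$, so Eq~(\ref{eq:basic}) gives $\Lambda_{t+L}-\Lambda_t\le L(\gamma_0+4t/M)\le9$.

(ii) Take $L=\lfloor\min\{t/2,1/\gamma_t\}\rfloor$. By Eq~(\ref{eq:last}), $L+1\ge ct/(1+\Lambda_t)^2$. For $t-L\le m\le t$ we have $2m+1\ge t$ and $\Lambda_t-1\le\Lambda_m\le\Lambda_t$. Keeping only these terms of $K_t$, Lemma~\ref{lem:growth} gives $K_t\ge c(t^2/M)(1+\Lambda_t)^{-8}e^{2\Lambda_t}$. Now use $\|R_t\|_\infty\le\|R_t\|_2=K_t^{-1/2}$.
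\end{proof}

\section{Details of Theorem~\ref{thm:main}(c)}\label{app:joint}

Throughout this appendix,
\[
\sigma=\frac1{e^{2\beta}-1},\qquad s=N\sigma,\qquad \gamma=\arcosh(\coth\beta)=\log\coth(\beta/2)=2\artanh e^{-\beta},
\]
and all three are zero when $\beta=\infty$. Thus $\coth\beta=1+2\sigma$, $\Lambda=\Lambda_t(N+2s,N)$ and $t\gamma\le\Lambda$.

\subsection{The Lower Bound}\label{app:lower}

Since $\gE_t(N,\beta)$ is nondecreasing in $\beta$ and $\Lambda$ is continuous at $\beta=\infty$, we may assume $\beta<\infty$. Let $P$ and $\varepsilon$ be as in Lemma~\ref{lem:sym}. A direct computation gives $H(j)-H(0)=2(1+\sigma)j/(j+s)$. Define
\[
Q(j)=1-\frac{j+s}{2(1+\sigma)}\cdot\frac{P(j)-P(0)}j .
\]
This is a polynomial of degree at most $t$ with $Q(-s)=1$. For $j=1,\dots,N$,
\[
|Q(j)|=\frac{j+s}{2(1+\sigma)j}\,\big|(H-P)(j)-(H-P)(0)\big|\le\varepsilon\Big(1+\frac{Ne^{-2\beta}}j\Big).
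\]
Let $m=\max\{1,\lfloor N/(2t^2)\rfloor\}\ge N/(4t^2)$ and $M=\lfloor N/m\rfloor$. As $2te^{-\beta}\le t\gamma\le\Lambda$, we have $|Q(j)|\le\varepsilon(1+\Lambda^2)$ at $j=m,2m,\dots,Mm$. The map $j\mapsto M+1-2j/m$ sends these points onto $Y_M$ and sends $-s$ to $y=M+1+2s/m$.

If $m=1$, then $M=N>t$ and $y=N+2s+1$. Eq~(\ref{eq:shift}) gives $\Lambda_t(y,M)\le\Lambda+C\log(2+\Lambda)$.

If $m>1$, then $M\ge2t^2$. Also $s/m\le\sigma(M+1)$, so $y/M\le(1+1/M)\coth\beta$. Therefore
\[
\Lambda_t(y,M)\le\sum_{l=1}^t\Big(\gamma+\sqrt{2/M}+2l/M\Big)\le\Lambda+2 .
\]
In either case, Lemma~\ref{lem:grid}(i) gives $1\le(2+\Lambda)^Ce^\Lambda\varepsilon$, which is the lower bound. \qed

\subsection{The Rule from Small Sub-contexts}

\begin{lemma}\label{lem:race}
If $p$ is a polynomial of degree at most $t-1$ with $p(0)=1$, then $\gE_t(N,\infty)\le\sum_{j=1}^{N-1}|p(j)|$.
\end{lemma}

\begin{proof}
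Let $\tau_1,\dots,\tau_N$ be independent exponential variables with rates $e^{z_1},\dots,e^{z_N}$, and let $J_i=\#\{j:\tau_j<\tau_i\}$. Then $\pi_i=\Pr(J_i=0)$. Define $\hat\pi_i=\E\,p(J_i)$. Almost surely $(J_i)_i$ is a permutation of $0,\dots,N-1$, so
\[
\sum_i|\hat\pi_i-\pi_i|\le\E\sum_i\big|p(J_i)-\mathbf 1[J_i=0]\big|=\sum_{j=1}^{N-1}|p(j)| .
\]
Expand $p(j)$ in the basis $\binom{N-1-j}r$, $0\le r\le t-1$. We have
\[
\E\binom{N-1-J_i}r=\sum_{A}\Pr(\tau_i<\tau_j\text{ for all }j\in A)=\sum_{A}\frac{e^{z_i}}{e^{z_i}+\sum_{j\in A}e^{z_j}},
\]
where $A$ ranges over the $r$-subsets of $[N]\setminus\{i\}$. So $\hat\pi$ has the form (\ref{eq:subsets}), and Lemma~\ref{lem:real} applies.
\end{proof}

\subsection{The Rule from Rounding the Scores}

\begin{lemma}\label{lem:round}
Let $\beta<\infty$, let $x_1,\dots,x_t\ge0$ be distinct, and put
\[
R(x)=\prod_{l=1}^t\frac{x_l-x}{x_l+s},\qquad\delta=\max_{j=0,\dots,N-1}|R(j)| .
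\]
There is a rule of order $t$ with $|\hat\pi_i-\pi_i|\le\delta\pi_i$ for every $i$, whenever all scores lie in $[-\beta,\beta]$. In particular, $\gE_t(N,\beta)\le\delta$.
\end{lemma}

\begin{proof}
Let $\theta_j=\sigma(e^{z_j+\beta}-1)\in[0,1]$ and $\Theta=\sum_j\theta_j$. Since $\sigma+\theta_j$ is proportional to $e^{z_j}$, we have $\pi_i=(\sigma+\theta_i)/(s+\Theta)$.

Fix $i$. For $\lambda>0$, let $J_\lambda$ be a sum of independent Bernoulli variables, one for each $j\ne i$, with means
\[
\mu_\lambda(\theta_j)=\frac{1-e^{-\lambda\theta_j}}{1-e^{-\lambda}}\in[0,1].
\]
Then $\E e^{-\lambda J_\lambda}=e^{-\lambda(\Theta-\theta_i)}$, and hence
\[
\pi_i=(\sigma+\theta_i)\int_0^\infty e^{-\lambda\theta_i}\,\E e^{-\lambda(s+J_\lambda)}\,d\lambda .
\]
Let $P_\lambda$ be the polynomial of degree at most $t-1$ that interpolates $x\mapsto e^{-\lambda(s+x)}$ at $x_1,\dots,x_t$, and define
\[
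\hat\pi_i=(\sigma+\theta_i)\int_0^\infty e^{-\lambda\theta_i}\,\E P_\lambda(J_\lambda)\,d\lambda .
\]

We first check the order of this rule. Write $P_\lambda(x)=\sum_{r<t}c_r(\lambda)\binom xr$. Each $c_r$ is a linear combination of the functions $e^{-\lambda(s+x_l)}$. Since $\E\binom{J_\lambda}r=\sum_{|A|=r}\prod_{j\in A}\mu_\lambda(\theta_j)$, the weights have the form (\ref{eq:subsets}) with
\[
g_r(z_i,z_A)=(\sigma+\theta_i)\int_0^\infty c_r(\lambda)\,e^{-\lambda\theta_i}\prod_{j\in A}\mu_\lambda(\theta_j)\,d\lambda .
\]
On the region where all $\theta$'s exceed $-s/(2t)$, each derivative of the integrand in these variables is locally dominated by a polynomial in $\lambda$ times $e^{-\lambda s/2}$. So $g_r$ is smooth near $[-\beta,\beta]^{r+1}$. A smooth cutoff makes it tame without changing it on this cube.

We now bound the error. Let $\nu$ be the probability density of a sum of independent exponential variables with rates $s+x_1,\dots,s+x_t$. For $x\ge0$,
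\begin{equation}\label{eq:remainder}
e^{-\lambda(s+x)}-P_\lambda(x)=R(x)\int_0^\lambda\nu(\lambda-u)\,e^{-u(s+x)}\,du .
\end{equation}
Indeed, take Laplace transforms in $\lambda$ at $\zeta>0$. The left side becomes the error of interpolating $x\mapsto1/(\zeta+s+x)$ at the nodes, namely
\[
\frac1{\zeta+s+x}\prod_{l=1}^t\frac{x_l-x}{\zeta+s+x_l}.
\]
The right side has the same transform, because the transform of $\nu$ is $\prod_l(s+x_l)/(\zeta+s+x_l)$. Both sides are continuous in $\lambda$, so Eq~(\ref{eq:remainder}) follows.

For $0\le u\le\lambda$, Jensen's inequality gives $\E e^{-uJ_\lambda}\le(\E e^{-\lambda J_\lambda})^{u/\lambda}=e^{-u(\Theta-\theta_i)}$. Moreover, $e^{-\lambda\theta_i}\le e^{-u\theta_i}$ and $|R(J_\lambda)|\le\delta$. Therefore
\[
|\pi_i-\hat\pi_i|\le\delta(\sigma+\theta_i)\int_0^\infty\!\!\int_0^\lambda\nu(\lambda-u)\,e^{-u(s+\Theta)}\,du\,d\lambda=\delta\,\frac{\sigma+\theta_i}{s+\Theta}=\delta\pi_i .
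\]
Summing over $i$ and applying Lemma~\ref{lem:real} gives the last assertion.
\end{proof}

\subsection{The Upper Bound}

\textbf{Case 1: $t^2<N$.} Then $t\le N/2$, and Eq~(\ref{eq:basic}) gives $\Lambda\le t\gamma+2$. By part (b), or by the zero model if $\beta=\infty$, we have $\gE_t\le e^{-t\gamma}\le e^{2-\Lambda}$.

\textbf{Case 2: $t^2\ge N$ and $s\ge1/2$.} Take $M=N$ and $y=N-1+2s\ge M$, and let $R(x)=R_t(N-1-2x)$. This polynomial has $t$ simple zeros in $[0,N-1]$ and satisfies $R(-s)=1$, so it has the form required by Lemma~\ref{lem:round}. That lemma and Lemma~\ref{lem:grid}(ii) give $\gE_t\le(2+\Lambda')^Ce^{-\Lambda'}$, where $\Lambda'=\Lambda_t(y,N)$. By Eq~(\ref{eq:shift}), $\Lambda-C\log(2+\Lambda)\le\Lambda'\le\Lambda$, which proves the bound.

\textbf{Case 3: $t^2\ge N$ and $s<1/2$.} Put $\Lambda^\circ_n=\Lambda_n(N,N)=\sum_{l=1}^n\artanh(l/N)$ and $\gamma^\circ=\artanh(t/N)$. By Eq~(\ref{eq:shift}), $\Lambda-C\log(2+\Lambda)\le\Lambda_t^\circ\le\Lambda$. It thus suffices to show
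\[
\gE_t(N,\infty)\le(2+\Lambda^\circ_t)^Ce^{-\Lambda^\circ_t}.
\]
We may assume $\Lambda_t^\circ\ge2$, since otherwise the zero model suffices.

Use the polynomials $R_n$ for $M=N-1$ and $y=N$. Eq~(\ref{eq:rec}) gives $G_n(M+1)=\prod_{l=1}^n(M+l)$ by induction, so $\Gamma_n^2=\prod_{l=1}^n\frac{M+l}{M-l}\ge1$. Hence $K_L\ge(L+1)^2/N$ for $L<M$. A second induction gives, for $1\le n<N$,
\[
1+K_{n-1}=\prod_{l=1}^n\frac{N+l-1}{N-l}=\frac N{N+n}\,e^{2\Lambda^\circ_n}.
\]
Choose $L=\lfloor1/\gamma^\circ\rfloor$ and $n=t-L$. Since $t\gamma^\circ\ge\Lambda^\circ_t\ge2$, we have $L\le t/2$. Also $\Lambda_n^\circ\ge\Lambda_t^\circ-1\ge1$, so $K_{n-1}\ge e^{2\Lambda^\circ_n}/4$.

The polynomial $p(j)=(R_{n-1}R_L)(N-2j)$ has degree $t-1$ and $p(0)=1$. The map $j\mapsto N-2j$ sends $1,\dots,N-1$ onto $Y_M$. By Lemma~\ref{lem:race} and Cauchy--Schwarz,
\[
\gE_t(N,\infty)\le(K_{n-1}K_L)^{-1/2}\le2e^{1-\Lambda^\circ_t}\sqrt N\,\gamma^\circ\le2e^{1-\Lambda^\circ_t}\,t\gamma^\circ .
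\]
Eq~(\ref{eq:last}) bounds $t\gamma^\circ$ by $C(1+\Lambda^\circ_t)^2$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:steps}}\label{app:cor}

For $1\le t<N$, we have
\[
\frac{t^2}{2N}\le\Lambda\le t\gamma+\frac{4t^2}N .
\]
Both bounds follow from Eq~(\ref{eq:basic}); when $t>N/2$, we also use $\sum_{l<N}\artanh(l/N)=\frac12\log\binom{2N-1}N\le N$. Write $L=\log(1/\varepsilon)$, which exceeds any required absolute constant if $\varepsilon_0$ is small.

By parts (a) and (b), $N$ steps suffice, and so do $\lceil L/\gamma\rceil$ steps. If $t=\lceil2\sqrt{NL}\rceil<N$, then $\Lambda\ge2L$, and part (c) gives $\gE_t\le e^{-\Lambda/2}\le\varepsilon$.

Conversely, suppose $t<N$ and $\gE_t\le\varepsilon$. Part (c) gives $L\le\Lambda+C\log(2+\Lambda)$, so $\Lambda\ge L/2$. Hence $t\ge\frac14\min\{L/\gamma,\sqrt{NL}\}$. Together with $t\ge1$, this proves the first assertion.

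Finally, let $\beta=\infty$, $L\to\infty$ and $L=o(N)$. Then $t_\varepsilon=\Theta(\sqrt{NL})=o(N)$. For $t\in\{t_\varepsilon-1,t_\varepsilon\}$ we have $\Lambda=(1+o(1))t^2/(2N)\to\infty$, so part (c) gives $\log(1/\gE_t)=(1+o(1))t^2/(2N)$. Since $\gE_{t_\varepsilon}\le\varepsilon<\gE_{t_\varepsilon-1}$, we conclude that $t_\varepsilon=(1+o(1))\sqrt{2NL}$. \qed

\end{document}
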